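# A Short Proof of the Dichotomy Theorem for Learning Quantified Boolean Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalmau proved that the quantified conjunctive formulas over a finite set of boolean relations are either learnable in polynomial time from equivalence queries or, under a cryptographic assumption, not predictable even with membership queries. He also determined which sets fall on each side. We give a short, elementary proof of the whole theorem. Its core is the claim that every set outside the four learnable families defines the clause $\bar x\vee\bar y\vee z$ or its dual. We first define a ternary relation that agrees with this clause at four points, and then correct it at the other four. No clone theory and none of Schaefer's expressibility lemmas are used.

**Keywords:** computational learning theory, quantified boolean formulas, dichotomy theorems, prime implicates

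## 1. Introduction

Quantifiers can turn an easy learning problem into a hard one. Conjunctions of clauses of bounded length are efficiently learnable (Valiant, 1984; Angluin, 1988). Yet with existential quantifiers, Horn clauses of length three simulate boolean circuits, and circuits are hard to predict under cryptographic assumptions (Angluin & Kharitonov, 1995).

Dalmau (1999) determined exactly when this happens. Fix a finite set $S$ of boolean relations, called a *basis*, and consider quantified conjunctions of these relations applied to variables and constants. These formulas are learnable if one of the following kinds of constraint suffices to describe all the relations in $S$:

(a) clauses with at most two literals;

(b) linear equations modulo 2;

(c) positive clauses, together with clauses $\bar x$ and $\bar x\vee y$;

(d) negative clauses, together with clauses $x$ and $x\vee\bar y$.

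For every other basis they are as hard to predict as circuits. The difficult step is to show that every other basis defines $\bar x\vee\bar y\vee z$ or $x\vee y\vee\bar z$.

*Example 1.* Let $S$ consist of $x\vee y$ and the relation $T(x,y,z)$ given by $x\oplus y\oplus z=1$. Like the clause $\bar x\vee\bar y\vee z$, the relation $T$ is false at $110$ and true at the three neighbouring points. The formula $\exists u\,(T(x,u,0)\wedge(u\vee y))$ defines $x\to y$. Attaching one implication to each argument of $T$ then yields the clause exactly (Lemma 11).

We show that, up to duality, every hard basis follows this pattern. One resolution step produces a relation $T$ that is correct at those four points. A table of four formulas shows that $T$ defines $x\to y$ unless $T$ is the parity relation above. In that case, any relation that is not affine supplies the implication.

Earlier proofs need considerably more. Dalmau (1999) develops a semantic characterization of families (c) and (d), and analyses its failures in arbitrary rank using the characterization of Horn relations. He then invokes several lemmas of Schaefer (1978). One of them is the core of Schaefer's own dichotomy: a basis outside (a) and (b), together with $x\ne y$, defines every relation.

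Dalmau & Jeavons (2003) gave a simpler proof by passing to clones of polymorphisms. The algebraic route rests on the Galois connection between relations and operations and on the structure of the boolean clones (Post, 1941). David & Zhuk (2025) have an elementary proof of Post's classification. It still uses the Galois connection, the description of key relations by Zhuk (2015), and a reduction of these to canonical relations. The extensions to larger domains (Idziak et al., 2010; Chen & Valeriote, 2019) use deeper universal algebra.

The proof below imports no result about boolean relations. It cites only two facts, both from Angluin & Kharitonov (1995) and both also used in the original proof: circuits are hard to predict, and reductions preserve predictability.

Several ingredients are not new. The overall plan is Dalmau's. Our *sketches* restate the compatible assignments that he adapted from Kavvadias & Sideri (1998), which are the essential tuples of Zhuk (2015). Minimal clauses are a standard tool for classifying relations (Khanna et al., 2001; Creignou, Kolaitis, & Zanuttini, 2008). The witness of non-affinity in Lemma 10 goes back to Schaefer, and Dalmau's Lemma 22 already attaches an implication to one argument of a relation. Sections 3.1.1 and 3.2 are standard arguments, included for completeness, and Section 3.3 merges Dalmau's two reductions into one. Our contribution is the argument of Section 3.1.3, which to our knowledge has not appeared before.

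## 2. Definitions and notation

### 2.1. Learning models

A *representation class* $\mathcal C$ assigns to each name $u\in\{0,1\}^*$ a concept $K_{\mathcal C}(u)\subseteq\{0,1\}^*$. A learner receives a bound $s$ on the length of the target's name and a bound $n$ on the length of examples. A *membership query* asks whether a string is in the target. An *equivalence query* proposes a hypothesis, and receives either confirmation or a string on which hypothesis and target differ. The queries are *improper* if hypotheses may come from another representation class.

The class is *polynomially exactly learnable* with equivalence queries if some algorithm uses them to identify every target in time polynomial in $s$ and $n$ (Angluin, 1988).

A *predictor* also receives $\epsilon>0$. It may ask membership queries and draw labelled examples from an unknown distribution on strings of length at most $n$. It then receives a fresh string from that distribution and must guess its label without further queries. The class is *polynomially predictable with membership queries* if some predictor, running in time polynomial in $s$, $n$ and $1/\epsilon$, errs with probability at most $\epsilon$ for every target and distribution.

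*Definition 2* (Angluin & Kharitonov, 1995). We write $\mathcal C\le_{pwm}\mathcal C'$ if there are maps $g,f,h$, with $f$ and $h$ computable in time polynomial in $s$, $n$ and the length of their string argument, such that for all $s,n$ and all names $u$ with $|u|\le s$:

1. The name $u'=g(s,n,u)$ has length polynomial in $s$ and $n$.
2. If $|x|\le n$, then $x\in K_{\mathcal C}(u)$ if and only if $f(s,n,x)\in K_{\mathcal C'}(u')$.
3. For every string $w$, the value $h(s,n,w)$ is either the correct answer ($\top$ or $\bot$) to whether $w\in K_{\mathcal C'}(u')$, or a string $x$ such that $w\in K_{\mathcal C'}(u')$ if and only if $x\in K_{\mathcal C}(u)$.

**Lemma 3** (Angluin & Kharitonov, 1995). *If $\mathcal C\le_{pwm}\mathcal C'$, then polynomial predictability with membership queries passes from $\mathcal C'$ to $\mathcal C$.*

### 2.2. Logical preliminaries

A *relation of rank $k$* is a subset of $\{0,1\}^k$, which we identify with its truth function. An *atom* over $S$ is a relation of $S$ applied to variables and constants, with repetitions allowed. The set $\exists\forall\text{-Formula}(S)$ consists of the conjunctions of atoms preceded by any sequence of quantifiers. Its subset $\exists\text{-Formula}(S)$ uses only existential ones. A formula represents the set of satisfying assignments to its free variables, so a set $\mathcal F$ of formulas gives a representation class $\mathcal C_{\mathcal F}$.

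A relation is *definable* if a member of $\exists\text{-Formula}(S)$ represents it. Definable relations may be used as atoms in further definitions: substitute their definitions, rename the bound variables, and move the quantifiers to the front.

A *clause* is a disjunction of literals on distinct variables, possibly empty. It is

- *bijunctive* if it has at most two literals;
- *weakly monotone* if it has no negative literal, or has the form $\bar x$ or $\bar x\vee y$;
- *weakly antimonotone* if it has no positive literal, or has the form $x$ or $x\vee\bar y$.

A relation has one of these properties if it is a conjunction of clauses with that property. It is *affine* if it is the solution set of a linear system over $\mathrm{GF}(2)$, that is, if it is empty or a coset of a linear subspace. A basis has one of the four properties if all its relations do, and it is then called *basic*.

The *dual* of a relation is obtained by exchanging $0$ and $1$ in all its tuples. Dualizing the relations and constants in a formula dualizes the relation it represents. Duality reverses the signs in a clause, so it exchanges weakly monotone with weakly antimonotone. It preserves the other two properties.

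## 3. The dichotomy theorem

**Theorem 4** (Dalmau, 1999, Theorem 6). *Let $S$ be a finite set of boolean relations.*

(i) *If $S$ is bijunctive, affine, weakly monotone or weakly antimonotone, then $\mathcal C_{\exists\forall\text{-Formula}(S)}$ is polynomially exactly learnable with improper equivalence queries.*

(ii) *If $S$ is none of these, and there is a public key encryption system secure against chosen ciphertext attack, then $\mathcal C_{\exists\text{-Formula}(S)}$ is not polynomially predictable with membership queries.*

Section 3.1 shows that quantifiers can be eliminated over basic sets, and that every other set defines $\bar x\vee\bar y\vee z$ or its dual. Section 3.2 derives (i) from the first fact, and Section 3.3 derives (ii) from the second.

### 3.1. Results in logic

#### 3.1.1. Elimination of quantifiers

Let $d\ge2$ bound the ranks of the relations in $S$. If $S$ is bijunctive, take $d=2$ instead.

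**Lemma 5.** *Let $F\in\exists\forall\text{-Formula}(S)$. If $S$ is affine, then $F$ represents an affine relation. If $S$ is bijunctive, weakly monotone or weakly antimonotone, then $F$ is equivalent to a conjunction of clauses of the same kind, each with at most $d$ literals.*

**Proof:** Each property holds for the relations of $S$, and survives conjunction and substitution of variables or constants. It therefore survives universal quantification, since $\forall x\,G\equiv G|_{x=0}\wedge G|_{x=1}$. It remains to treat $\exists x$.

A projection of an affine set is affine. For clauses, write the conjunction as $G\wedge(x\vee A)\wedge(\bar x\vee B)$, where $G,A,B$ are conjunctions of clauses without $x$. Quantifying $x$ gives $G\wedge(A\vee B)$. By distributivity, $A\vee B$ is the conjunction of the resolvents on $x$ (Davis & Putnam, 1960), and we discard those that are tautologies.

A resolvent of bijunctive clauses is bijunctive. For weakly monotone clauses, the parent containing $\bar x$ is $\bar x$ or $\bar x\vee y$. The resolvent is then the other parent with $x$ deleted or replaced by $y$, so it is weakly monotone and no longer than that parent. The remaining case is dual. □

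#### 3.1.2. Sketches of clauses

*Definition 6.* A *sketch* of a clause $C$ is a definable relation on the variables of $C$ that is false when no literal of $C$ is true, and true whenever exactly one literal of $C$ is true. Its other values are arbitrary.

For instance, a definable relation $T$ is a sketch of $\bar x\vee\bar y\vee z$ exactly when

$$T(110)=0,\qquad T(010)=T(100)=T(111)=1. \tag{1}$$

**Lemma 7.** *Every relation in $S$ is a conjunction of clauses that have sketches. If a clause has a sketch, so does each of its subclauses.*

**Proof:** Write $R\in S$ as a conjunction of clauses, and shrink each one to a minimal subclause implied by $R$. The conjunction still equals $R$. Let $C$ be one of the resulting clauses. No tuple of $R$ falsifies $C$. By minimality, for each literal of $C$ some tuple of $R$ satisfies that literal and no other literal of $C$. So we obtain a sketch of $C$ from $R$ by existentially quantifying the variables outside $C$.

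For a subclause, substitute into the sketch the constants that falsify the omitted literals. □

#### 3.1.3. Main result in logic

The following statement is Theorem 16 of Dalmau (1999).

**Theorem 8.** *If $S$ is not basic, then $\bar x\vee\bar y\vee z$ or $x\vee y\vee\bar z$ is definable.*

We find a sketch, find an implication, and combine the two.

**Lemma 9.** *If $S$ is not basic, then $\bar x\vee\bar y\vee z$ or $x\vee y\vee\bar z$ has a sketch.*

**Proof:** Since $S$ is not bijunctive, Lemma 7 gives a clause of exactly three literals that has a sketch. By duality we may assume that two of them are negative. If the third is positive, we are done. Otherwise we have a sketch $P(x,y,u)$ of $\bar x\vee\bar y\vee\bar u$.

Since $S$ is not weakly antimonotone, Lemma 7 also gives a clause that has a sketch and is not weakly antimonotone. Such a clause has a subclause of the form $\bar x\vee\bar y\vee z$ or $u\vee z$. In the first case we are done. In the second, let $Q(u,z)$ be a sketch of $u\vee z$, and put

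$$T(x,y,z)\equiv\exists u\,\big(P(x,y,u)\wedge Q(u,z)\big).$$

Then $T(110)=0$, because $P(111)=Q(00)=0$. The witness $u=1$ gives $T(010)=T(100)=1$, and the witness $u=0$ gives $T(111)=1$. □

**Lemma 10.** *If $S$ is not affine and $\bar x\vee\bar y\vee z$ has a sketch $T$, then $x\to y$ is definable.*

**Proof:** Suppose it is not. Evaluate the four formulas below in order, using (1) and the conclusions of earlier rows. Each agrees with $x\to y$ at three points, so it must disagree at the fourth.

| formula | $xy=00$ | $xy=01$ | $xy=11$ | $xy=10$ | conclusion |
|---|---|---|---|---|---|
| $T(x,1,y)$ | $1$ | $T(011)$ | $1$ | $0$ | $T(011)=0$ |
| $T(1,x,y)$ | $1$ | $T(101)$ | $1$ | $0$ | $T(101)=0$ |
| $T(x,y,x)$ | $T(000)$ | $1$ | $1$ | $0$ | $T(000)=0$ |
| $\exists u\,T(y,u,x)$ | $1$ | $1$ | $1$ | $T(001)$ | $T(001)=1$ |

All eight values of $T$ are now known: $T$ is the relation $x\oplus y\oplus z=1$. Hence, for all constants $\alpha,\beta,\gamma$, the equation $w=\alpha x\oplus\beta y\oplus\gamma$ is defined by

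$$\exists v\,\big(T(\alpha x,\beta y,v)\wedge T(v,\gamma,w)\big).$$

Here $\alpha x$ is the variable $x$ or the constant $0$, and likewise for $\beta y$.

Take a relation $R\in S$ that is not affine, and a tuple $a\in R$. The set $R\oplus a$ contains the zero vector but is not a subspace, so it is not closed under addition. Thus there are vectors $p,q$ such that $a$, $a\oplus p$ and $a\oplus q$ lie in $R$, while $a\oplus p\oplus q$ does not. In other words,

$$(x\to y)\;\equiv\;R\big(a\oplus xp\oplus(1\oplus y)q\big).$$

Each argument of $R$ here has the form $\alpha x\oplus\beta y\oplus\gamma$. Replace it by a new existentially quantified variable subject to the corresponding equation. This defines $x\to y$, a contradiction. □

**Lemma 11.** *If $T$ satisfies* (1)*, then*

$$\bar x\vee\bar y\vee z\;\equiv\;\exists x'\exists y'\exists z'\,\big((x\to x')\wedge(y\to y')\wedge T(x',y',z')\wedge(z'\to z)\big).$$

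**Proof:** At $xyz=110$ the implications force $x'y'z'=110$, where $T$ is false. At every other point there is a witness: $010$ works if $x=0$, $100$ works if $y=0$, and $111$ works if $z=1$. □

**Proof of Theorem 8:** By Lemma 9 and duality, we may assume that $\bar x\vee\bar y\vee z$ has a sketch. By Lemma 10, $x\to y$ is definable. Lemma 11 then defines the clause. □

### 3.2. Basic classes are learnable from equivalence queries

We use the closure algorithm (Valiant, 1984; Helmbold, Sloan, & Warmuth, 1990).

**Theorem 12.** *If $S$ is basic, then $\mathcal C_{\exists\forall\text{-Formula}(S)}$ is polynomially exactly learnable with equivalence queries. For affine $S$, the hypotheses are linear systems and there are at most $n+1$ counterexamples. Otherwise, the hypotheses are $d$-CNF formulas and there are $O(n^d)$ counterexamples.*

**Proof:** By a *constraint* we mean a linear equation if $S$ is affine, and a clause of at most $d$ literals otherwise. By Lemma 5, the target is a conjunction of constraints.

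First propose the empty concept. A counterexample reveals the number of free variables. From then on, propose the conjunction of all constraints satisfied by every counterexample received so far. As long as these counterexamples are positive, the conjunction includes all the constraints of the target. The hypothesis is then contained in the target, so the next counterexample is positive too.

In the affine case, the hypothesis is the affine hull of the counterexamples, and Gaussian elimination gives a system of at most $n$ equations for it. Its dimension grows with each counterexample. In the other cases, each counterexample removes at least one of the $O(n^d)$ clauses. □

### 3.3. Non-basic classes are as hard as circuits

Let $\mathcal C_{BC}$ be the representation class of boolean circuits over $\{\wedge,\vee,\neg\}$.

**Theorem 13** (Angluin & Kharitonov, 1995). *Suppose that some public key encryption system is secure against chosen ciphertext attack. Then $\mathcal C_{BC}$ is not polynomially predictable with membership queries.*

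The reduction uses two variables per wire and evaluates the circuit with Horn clauses. Both devices appear in Dalmau (1999), who credits the second to Gavaldà.

**Lemma 14.** *If $\bar x\vee\bar y\vee z$ or $x\vee y\vee\bar z$ is definable, then $\mathcal C_{BC}\le_{pwm}\mathcal C_{\exists\text{-Formula}(S)}$.*

**Proof:** Dualizing $S$ only complements the bits of examples and queries, so assume that $x\wedge y\to z$ is definable. We may also assume that the target circuit $B$ has exactly $n\ge1$ inputs and that all examples have length $n$ (see the Note).

Regard each gate $k$ as computing a binary function $\varphi_k$ of two predecessors, possibly ignoring one of them. For each input in turn, append a new output gate that reads the old output and that input, and copies the old output. Now every input has a path to the output gate $o$.

Give each input or gate $k$ a pair of variables $(v_k^0,v_k^1)$, and take the conjunction of the clauses

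$$v_i^0\wedge v_i^1\to0\qquad\text{for each input } i, \tag{2}$$

$$v_i^a\wedge v_j^b\to v_k^{\varphi_k(a,b)}\qquad\text{for each gate $k$ with predecessors $i,j$ and all } a,b\in\{0,1\}, \tag{3}$$

$$v_o^0\wedge 1\to0. \tag{4}$$

Quantify the variables of the gates existentially, and replace each clause by its fixed definition over $S$. The result is a formula $F\in\exists\text{-Formula}(S)$ of polynomial size, whose free variables are the $n$ input pairs. Let $g$ map $B$ to $F$, and let $f$ map $x$ to $\bar x_1x_1\cdots\bar x_nx_n$.

Fix an assignment $w$ to the input pairs. Extend it gate by gate, setting a variable to $1$ only when (3) forces it. This is the least extension satisfying (3). Since variables occur only negatively in (2) and (4), $F(w)$ holds if and only if this extension satisfies those clauses. There are three cases.

- Some input pair is $11$. Then (2) fails, so $F(w)=0$.
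- No input pair is $11$, but some input pair is $00$. By the form of (3), the pair $00$ propagates along a path to $o$. So $F(w)=1$.
- We have $w=f(x)$ for some $x$. By induction, $v_k^a=1$ exactly when $k$ has value $a$ on input $x$. So $F(w)=B(x)$.

Let $h$ return $\bot$, $\top$ and $x$ in these cases respectively, and $\bot$ on strings whose length is not $2n$. The maps $g,f,h$ satisfy Definition 2. □

Part (i) of Theorem 4 is Theorem 12. If $S$ is not basic, Theorem 8 and Lemma 14 give $\mathcal C_{BC}\le_{pwm}\mathcal C_{\exists\text{-Formula}(S)}$, and part (ii) follows from Lemma 3 and Theorem 13. □

## Note

In Definition 2, $n$ is only an upper bound on the length of examples. To fix the length, encode each $x$ with $|x|\le n$ as $x10^{n-|x|}$. Replace the target by a circuit of polynomial size on $n+1$ inputs that accepts exactly the codes of the target's members of length at most $n$. A query to this circuit on $0^{n+1}$ has answer $\bot$. Every other string of length $n+1$ decodes to a single query to the original target.
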